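# Kantorovich Potentials without the Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex superlinear costs $h(x-y)$ on $\mathbb R^d$ and unbounded targets, the uniqueness and interior regularity theory of Kantorovich potentials rests on a cone condition that goes back to Gangbo and McCann (1996). We determine what remains true when this condition is dropped. Suppose that the source locally dominates Lebesgue measure on an open set and that the target has a finite $p$-th moment. For $p\ge d-1$, optimal plans are locally bounded over this set. For $p<d-1$, the points that have no finite destination form a set of Hausdorff dimension at most $d-p$. We deduce dual uniqueness for all differentiable costs in this class, and we show that both thresholds are sharp. In dimension $d\ge3$, the potential of the uniform distribution on a cube can be unbounded in every open subset. It is nevertheless always unique, whereas one additional atom can destroy uniqueness. Without a lower bound on the density, the cone condition is necessary for uniqueness.

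## 1 Introduction

Optimal transport compares two probability distributions through the least effort needed to rearrange one into the other (Villani 2008; Santambrogio 2015). For $\mu,\nu\in\mathcal P(\mathbb R^d)$ and a cost function $c\ge0$, this effort is

$$T_c(\mu,\nu)=\inf_{\pi\in\mathcal C(\mu,\nu)}\int c\,\mathrm d\pi=\sup_{f\oplus g\le c}\int f\,\mathrm d\mu+\int g\,\mathrm d\nu,$$

where $\mathcal C(\mu,\nu)$ is the set of couplings. The dual solutions $f$ are the *Kantorovich potentials*. Their uniqueness up to a constant is a standing hypothesis in limit theorems for empirical and entropic optimal transport (del Barrio et al. 2024; Bernton et al. 2022).

We consider costs $c(x,y)=h(x-y)$ with a convex function $h\colon\mathbb R^d\to\mathbb R_+$. If $h$ is superlinear and $\nu$ has unbounded support, a potential can equal $-\infty$ at points near which mass is sent to infinity. The uniqueness proofs known to us first exclude such points from the interior of $\operatorname{supp}\mu$. Staudt et al. (2022) formalized this step through the set $\Sigma_\pi$ on which an optimal plan $\pi$ fails to *induce regularity*. They proved $\Sigma_\pi\subset\partial\operatorname{supp}\mu$ under the following weakening of the cone condition of Gangbo and McCann (1996).

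**(C)** For all $z$ outside some bounded set, $\{v\mid h(z+v)\le h(z)\}$ contains a circular cone with apex $0$ whose height and opening angle are positive and independent of $z$.

Convexity does not imply (C), not even for smooth costs of polynomial growth. We therefore ask how much of the interior of the support can be sent to infinity when (C) fails, and when this is enough to break uniqueness. The answer is governed by a moment of the target.

We call $\mu$ *locally bounded below* on an open set $\Omega$ if it dominates a positive multiple of Lebesgue measure on each compact subset of $\Omega$. A singular part is allowed. For $p\ge1$, we use the condition

$$\int\|y\|^p\,\mathrm d\nu(y)<\infty\qquad\text{or}\qquad\liminf_{z\to\infty}\frac{h(z)}{\|z\|^p}>0.\tag{M$_p$}$$

**Theorem 1.** *Let $d\ge2$, let $h$ be convex and superlinear, and let $\pi$ be optimal for $\mu$ and $\nu$ with $T_c(\mu,\nu)<\infty$. Assume that $\mu$ is locally bounded below on an open set $\Omega$ and that $(\mathrm M_p)$ holds for some $p\ge1$.*

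1) *If $p\ge d-1$, then $\Sigma_\pi\cap\Omega=\emptyset$ and all Kantorovich potentials are locally Lipschitz on $\Omega$.*
2) *If $p<d-1$, the points $x\in\Omega$ that admit no $y$ with $(x,y)\in\operatorname{supp}\pi$ form a set of Hausdorff dimension at most $d-p$.*
3) *Let $h$ be differentiable and let $\Omega$ be connected with $\mu(\Omega)=1$. The Kantorovich potentials are unique if $p\ge d-1$, or if $\mu$ vanishes on all Borel sets of Hausdorff dimension at most $d-p$.*

Condition $(\mathrm M_1)$ follows from superlinearity. No moment assumption is thus needed in the plane, and none is needed for uniqueness when $\mu$ is absolutely continuous.

The theorem is sharp, already for smooth costs with positive definite Hessian and polynomial growth. For each $p<d-1$, the set $\Sigma_\pi$ can be the whole support of a uniform distribution (Example 3). The number $d-p$ cannot be lowered in statement 2 or in statement 3 (Example 1). Uniqueness can also fail if the density vanishes on a hyperplane to any order $\alpha>p-1$ (Example 2). If the density is merely assumed to be positive, (C) is necessary and sufficient for uniqueness (Theorem 3).

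After a review of the literature in Section 2, we collect properties and constructions of potentials in Section 3. Uniqueness is treated in Section 4 and transport to infinity in Section 5. Section 6 contains the main proofs, and Appendix A supplies two elementary verifications.

**Notation.** Throughout, $d\ge2$ and $h\colon\mathbb R^d\to\mathbb R_+$ is convex. It is *superlinear* if $h(z)/\|z\|\to\infty$ as $z\to\infty$. It has *$(p,q)$-growth* if $C^{-1}\|z\|^p-C\le h(z)\le C(1+\|z\|^q)$. We write $|A|$ for Lebesgue measure, $\dim A$ for Hausdorff dimension, $B_r$ for the closed ball of radius $r$ about the origin, and $Q=[-1,1]^d$. The map $(x,y)\mapsto x$ is denoted by $\mathrm{pr}$, and vectors are split as $v=(v_1,v')\in\mathbb R\times\mathbb R^{d-1}$. Constants $C$ may change from line to line.

## 2 Related work

Gangbo and McCann (1996, Theorem 3.3) derived the local regularity of $c$-concave functions from convexity, superlinearity, and their cone condition (H2). The uniqueness results for superlinear costs of Bernton et al. (2022, Appendix B) and del Barrio et al. (2024, Corollary 2.7) build on this theorem. Staudt et al. (2022) relaxed (H2) to (C) and also admitted non-convex costs. For squared Riemannian distances, local regularity is due to Figalli and Gigli (2011).

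More recently, Ford (2026) proved uniqueness for $C^1$ costs when one support is rectifiably connected and the other is bounded. He asks for which costs boundedness can be removed. Theorem 3 settles this for convex superlinear costs and sources equivalent to Lebesgue measure on a cube.

For the primal problem, the cone condition is known to be dispensable, because approximate gradients suffice to identify the optimal map (Ambrosio et al. 2008, Theorem 6.2.4; Fathi and Figalli 2010). An approximate gradient does not determine a function up to a constant, so this method does not give dual uniqueness. Local bounds on optimal maps for homogeneous costs were obtained by Gutiérrez and Montanari (2021).

Theorem 4 involves the relation $1/p-1/q\le1/(d-1)$. The same relation governs the local boundedness of minimizers of integrals with $(p,q)$-growth, by Hirsch and Schäffner (2019) and the counterexamples of Giaquinta (1987) and Marcellini (1991). Our statement bounds the gradient of the potential, and its proof is different.

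We borrow several classical ideas. Lemma 5 is a discrete form of the non-crossing and Jacobian estimates for displacement interpolation (McCann 1997; Villani 2008, Chapter 8). Lemma 2 uses that optimal maps have non-negative divergence (compare Ambrosio et al. 2008, Theorem 6.2.7), together with the truncation method for elliptic equations with integrable data (Bénilan et al. 1995). The observation that transport to infinity drives a potential towards $-\infty$ on an adjacent region comes from Gangbo and McCann (1996) and Staudt et al. (2022, Section 5).

## 3 Kantorovich potentials

A function $f\colon\mathbb R^d\to\mathbb R\cup\{-\infty\}$ with $f\not\equiv-\infty$ is *$c$-concave* if it is an infimum of functions $c(\cdot,y)+\alpha$ with $\alpha\in\mathbb R$. We set

$$f^c(y)=\inf_x c(x,y)-f(x),\qquad\phi_y=c(\cdot,y)-f^c(y),\qquad\partial_cf=\{(x,y)\mid f(x)=\phi_y(x)\},$$

so that $f=\inf_y\phi_y$. If some function $c(\cdot,y)+\alpha\ge f$ agrees with $f$ at $x$, then $(x,y)\in\partial_cf$.

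The functions $f$ and $f^c$ are upper-semicontinuous. They are therefore bounded above on bounded sets, and $\partial_cf$ is closed. Since $f(x)=c(x,y)-f^c(y)$ on $\partial_cf$, the map $(x,y)\mapsto f(x)$ is continuous on this set.

We use the following standard facts (Villani 2008, Theorem 5.10; Staudt et al. 2022, Section 3). If $T_c(\mu,\nu)<\infty$, optimal plans exist, and there are $c$-concave functions $f$ with $\operatorname{supp}\pi\subset\partial_cf$ for every optimal $\pi$. These are the *Kantorovich potentials*, which need not be integrable. Conversely, if a plan of finite cost is concentrated on $\partial_cf$ for a $c$-concave $f$, then it is optimal and $f$ is a Kantorovich potential. The potentials are called *unique* if any two of them differ by a constant $\mu$-almost surely.

### 3.1 Regularity

Following Staudt et al. (2022), a plan $\pi$ *induces regularity* at $x\in\operatorname{supp}\mu$ if there are a relatively open neighborhood $U\subset\operatorname{supp}\mu$ of $x$ and a compact set $K$ with

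$$\mathrm{pr}(\operatorname{supp}\pi)\cap U=\mathrm{pr}\big(\operatorname{supp}\pi\cap(U\times K)\big).$$

The remaining points of $\operatorname{supp}\mu$ form the set $\Sigma_\pi$. We work with a quantitative counterpart of this notion.

**Definition 1 (Nearest destination).** For closed $\Gamma\subset\mathbb R^d\times\mathbb R^d$, let
$$m_\Gamma(x)=\inf\{\|y\|\mid(x,y)\in\Gamma\}\in[0,\infty].$$
We write $m_\pi$ if $\Gamma=\operatorname{supp}\pi$.

This function is lower-semicontinuous. It is finite exactly on $\mathrm{pr}(\Gamma)$, where the infimum is attained.

**Lemma 1.** *If $\mu$ is locally bounded below on $\Omega$, the plan $\pi\in\mathcal C(\mu,\nu)$ has finite cost, and $(\mathrm M_p)$ holds, then $m_\pi\in L^p_{\rm loc}(\Omega)$.*

*Proof.* For compact $K\subset\Omega$, we have
$$\int_Km_\pi^p\,\mathrm dx\le C\int_Km_\pi^p\,\mathrm d\mu\le C\int_{K\times\mathbb R^d}\|y\|^p\,\mathrm d\pi.$$
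Either alternative in $(\mathrm M_p)$ makes the last integral finite. ∎

Local integrability of $m_\Gamma$ does not make a potential continuous, but it provides the following substitute, which is proved in Section 6. Let $\chi_M$ be the function that equals $1$ on $(-\infty,-2M]$, equals $0$ on $[-M,\infty)$, and is affine in between.

**Lemma 2 (Truncations).** *Let $h$ be differentiable, $f$ be $c$-concave, and $\Gamma\subset\partial_cf$ be closed with $m_\Gamma\in L^1_{\rm loc}(\Omega)$ for an open set $\Omega$. Then $\max(f,-M)\in W^{1,1}_{\rm loc}(\Omega)$ for each $M>0$, and $\nabla\chi_M(f)\to0$ in $L^1_{\rm loc}(\Omega)$ as $M\to\infty$.*

The lemma assumes nothing about the size of $\nabla h$ along $\Gamma$. With integrable Lipschitz constants, Sobolev regularity would follow directly from the pointwise criterion of Hajłasz (1996).

### 3.2 Walls

Our counterexamples use sublevel sets of $h$ with increasingly sharp tips. Their translates can be stacked along a prescribed set, across which the potential then decouples.

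**Lemma 3 (Walls).** *Let $h$ be superlinear and let $P$ be the orthogonal projection onto a subspace $V\ne\{0\}$. Suppose that there are points $z_n$, $n\ge2$, with*

$$h(z_n+v)\ge h(z_n)+3\qquad\text{whenever }v\in2Q\text{ and }\|Pv\|\ge2^{-n}.\tag{1}$$

*For a non-empty compact set $S\subset V$, put $\delta(x)=\min\{1,\operatorname{dist}(Px,S)\}$ and $\Lambda=\{x\in Q\mid\delta(x)=0\}$. Then there are Borel maps $t\colon Q\to\mathbb R^d$ and $f_0\colon Q\setminus\Lambda\to\mathbb R$ with the following properties.*

1) *For each locally constant $\sigma\colon V\setminus S\to[0,1]$ and each $\lambda\in[2,3]$, there is a $c$-concave function $f$ that equals $f_0+\sigma\circ P$ on $Q\setminus\Lambda$, equals $\lambda$ on $\Lambda$, and satisfies $(x,t(x))\in\partial_cf$ for all $x\in Q$.*
2) *On $\Lambda$, the vector $x-t(x)$ is constant. Each $x\in Q\setminus\Lambda$ admits $n$ with $2^{-n}\le\delta(x)\le5\cdot2^{-n}$ such that $x-t(x)\in z_n+2Q$ and $-h(z_n)\le f_0(x)<1$.*

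*Proof.* The compact layers $L_n=\{x\in Q\mid2\cdot2^{-n}\le\delta(x)\le4\cdot2^{-n}\}$, $n\ge2$, cover $Q\setminus\Lambda$. For $b\in L_n$, let
$$\psi_{n,b}(x)=h(z_n+x-b)-h(z_n).$$
Since $\psi_{n,b}(b)=0$, we can select finitely many $b\in L_n$ such that $\min_b\psi_{n,b}<1$ on $L_n$. Let $f_0$ be the infimum of all selected functions.

Suppose that $x\in Q$ and $\psi_{n,b}(x)<3$. By (1), we have $\|Px-Pb\|<2^{-n}$. Hence $2^{-n}\le\delta(x)\le5\cdot2^{-n}$. Moreover, the segment from $Px$ to $Pb$ avoids $S$, so $\sigma(Px)=\sigma(Pb)$.

It follows that all selected functions are at least $3$ on $\Lambda$. At $x\in Q\setminus\Lambda$, only finitely many of them are below $3$, so the infimum $f_0(x)<1$ is attained. Set $t(x)=b-z_n$ for the first minimizing pair in a fixed enumeration. On $\Lambda$, set $t(x)=x-z_*$, where $z_*$ minimizes $h$. This gives property 2. For property 1, define

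$$f(x)=\min\Big\{\inf_{n,b}\big[\psi_{n,b}(x)+\sigma(Pb)\big],\ \inf_{a\in\Lambda}\big[h(z_*+x-a)-h(z_*)+\lambda\big]\Big\}.$$

The first infimum equals $f_0+\sigma\circ P<2$ on $Q\setminus\Lambda$ and is at least $3$ on $\Lambda$. The second is at least $\lambda$ everywhere, with equality on $\Lambda$. In both cases, $f(x)$ is attained by a function of the form $c(\cdot,t(x))+\alpha$. ∎

If $\mu\in\mathcal P(Q)$ and $\int h(x-t(x))\,\mathrm d\mu<\infty$, then $(\mathrm{id},t)_\#\mu$ is optimal for $\nu=t_\#\mu$, and all functions in property 1 are Kantorovich potentials. To control this integral, we use the following costs, which are constructed in Appendix A.

**Lemma 4 (Model costs).** *Let $1<p<q<\infty$ and $\gamma=1-p/q$. There is a smooth function $h$ with positive definite Hessian and $\|z\|^p\le h(z)\le C(1+\|z\|^q)$ such that, for all integers $j\ge0$ and all $v\in2Q$,*

$$h(2^je_1+v)\le C\,2^{jp},\qquad h(2^je_1+v)-h(2^je_1)\ge2^{j(p-1)}\big(2^{j\gamma}\|v'\|-C\big).\tag{2}$$

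For this cost and $V\subset e_1^\perp$, condition (1) holds with $z_n=2^je_1$, where $j$ is the least integer with $2^{j\gamma-n}\ge C+3$. Lemma 3 then yields, for $x\in Q\setminus\Lambda$,

$$h(x-t(x))+|f_0(x)|\le C\,\delta(x)^{-\kappa},\qquad\kappa=\Big(\frac1p-\frac1q\Big)^{-1},\tag{3}$$

as well as $\|t(x)\|\to\infty$ for $\delta(x)\to0$. Note that $\kappa$ decreases to $p$ as $q\to\infty$.

## 4 Uniqueness

### 4.1 General convex costs

The next theorem involves the moments of $\nu$ and the lower bound on $\mu$ only through $m_\pi$. Its first case does not require superlinearity.

**Theorem 2 (Uniqueness, convex costs).** *Let $h$ be convex and differentiable, and let $\pi$ be optimal for $\mu$ and $\nu$ with $T_c(\mu,\nu)<\infty$. Let $\Omega$ be open and connected with $\mu(\Omega)=1$, and assume $m_\pi\in L^p_{\rm loc}(\Omega)$ for some $p\ge1$. The Kantorovich potentials are unique in each of the following cases.*

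1) *$\mu$ is absolutely continuous.*
2) *$h$ is superlinear and $p\ge d-1$.*
3) *$h$ is superlinear and $\mu$ vanishes on all Borel sets of dimension at most $d-p$.*

*Proof.* Let $f_1,f_2$ be Kantorovich potentials. Both are finite on $\mathrm{pr}(\operatorname{supp}\pi)$, which contains almost every point of $\Omega$. By Lemma 2, the functions $u_i=\max(f_i,-2M)$ belong to $W^{1,1}_{\rm loc}(\Omega)$. They are thus approximately differentiable almost everywhere, with approximate gradient equal to the weak gradient (Evans and Gariepy 1992, Section 6.1).

Take such a point $x$ with $f_i(x)>-2M$, and let $(x,y)\in\operatorname{supp}\pi$. Near $x$, we have
$$u_i\le u_i(x)+c(\cdot,y)-c(x,y),$$
which forces $\nabla u_i(x)=\nabla h(x-y)$. Hence $\nabla u_1=\nabla u_2$ almost everywhere on the set where both potentials exceed $-2M$. By the product rule, the bounded Sobolev function

$$v_M=\arctan(u_1-u_2)\,\big(1-\chi_M(f_1)\big)\big(1-\chi_M(f_2)\big)$$

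satisfies $\|\nabla v_M\|\le2\|\nabla\chi_M(f_1)\|+2\|\nabla\chi_M(f_2)\|$. As $M\to\infty$, the right side tends to zero in $L^1_{\rm loc}(\Omega)$, while $v_M\to\arctan(f_1-f_2)$ boundedly almost everywhere. The limit has vanishing distributional gradient. After adding a constant to $f_2$, we therefore have $f_1=f_2$ almost everywhere on $\Omega$. This settles case 1.

For the other cases, let $\Gamma=\{(x,y)\in\operatorname{supp}\pi\mid f_1(x)=f_2(x)\}$. This set is closed, since $(x,y)\mapsto f_i(x)$ is continuous on $\partial_cf_i$. Moreover, $m_\Gamma=m_\pi$ almost everywhere on $\Omega$. By Theorems 4 and 5 below, the Borel set $\Omega\setminus\mathrm{pr}(\Gamma)$ is empty if $p\ge d-1$ and has dimension at most $d-p$ otherwise. It is thus a $\mu$-null set. ∎

In the following examples, $h$ is the cost from Lemma 4. The case $p=1$ is covered by increasing $p$ slightly.

**Example 1 (Singular mass).** Let $d\ge3$, $1<p<d-1$, and $1\le s<d-p$. Choose $q$ so large that $\kappa<d-s$. Let $V=e_1^\perp$ and let $S\subset(-1,1)^{d-1}$ be a product of equal self-similar Cantor sets of total dimension $s-1$, or a point if $s=1$. Then $\Lambda=[-1,1]\times S$ has dimension $s$, and $|\{x\in Q\mid\delta(x)\le r\}|\le Cr^{d-s}$.

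By (3), the map $t$ has finite cost for the uniform distribution $\mu_0$ on $Q$. Since $\|t\|\to\infty$ near $\Lambda$, the optimal plan $\pi=(\mathrm{id},t)_\#\mu_0$ satisfies $\Lambda\cap\mathrm{pr}(\operatorname{supp}\pi)=\emptyset$. The bound in statement 2 of Theorem 1 is therefore optimal.

Now let $\mu=(\mu_0+\mu_1)/2$ and $\nu=t_\#\mu$, where $\mu_1$ is any probability measure on $\Lambda\cap\operatorname{int}Q$. The cost is still finite, and varying $\lambda$ in Lemma 3 shows that the potentials are not unique. One may take a single atom for $\mu_1$. One may also take the natural $s$-dimensional measure on $\Lambda$, in which case $\mu$ vanishes on all sets of dimension below $s$.

**Example 2 (Vanishing density).** Let $d\ge2$, $p>1$, and let $\mu$ have density proportional to $|x_d|^\alpha$ on $Q$. If $0\le\alpha<p-1$, Hölder's inequality gives

$$\int_Qm_\pi\,\mathrm dx\le\Big(\int_Qm_\pi^p\,|x_d|^\alpha\,\mathrm dx\Big)^{1/p}\Big(\int_Q|x_d|^{-\alpha/(p-1)}\,\mathrm dx\Big)^{1-1/p}<\infty$$

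whenever $(\mathrm M_p)$ holds and the cost is finite. Theorem 2 then yields uniqueness for every differentiable convex cost.

If $\alpha>p-1$, choose $q$ with $\kappa<1+\alpha$, and take $V=\mathbb Re_d$ and $S=\{0\}$. The cost is finite by (3). Since $\sigma$ may take different values on the two sides of $\{x_d=0\}$, uniqueness fails.

In both examples, (3) also shows that the potentials are integrable. They are thus maximizers of the dual problem in the usual sense.

### 4.2 The cone condition

Example 2 is not specific to the model costs. Every failure of (C) produces a wall.

**Theorem 3 (Necessity of the cone condition).** *For a convex, differentiable, and superlinear function $h$, the following are equivalent.*

1) *Condition (C) holds.*
2) *$\Sigma_\pi\subset\partial\operatorname{supp}\mu$ for all $\mu,\nu$ with $T_c(\mu,\nu)<\infty$ and all optimal $\pi$.*
3) *The Kantorovich potentials are unique whenever $T_c(\mu,\nu)<\infty$ and $\mu$ is equivalent to Lebesgue measure on $Q$.*

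*Proof.* That 1 implies 2 is due to Staudt et al. (2022, Theorem 4 and Lemma 9). If 2 holds and $\mu$ is as in 3, then $m_\pi$ is locally essentially bounded on $\operatorname{int}Q$, so Theorem 2 gives 3.

Suppose that (C) fails. Lemma 7 in Appendix A provides a line $V$ for which (1) holds. Apply Lemma 3 with $S=\{0\}$, and let $\mu$ have density proportional to $1/(1+h(x-t(x)))$ on $Q$. The cost of $t$ is finite, and both sides of the hyperplane $V^\perp$ carry mass. Taking $\sigma=0$, and then $\sigma$ equal to the indicator of one half of $V\setminus\{0\}$, gives two potentials whose difference is not almost surely constant. ∎

## 5 Interior regularity

Suppose that a point $x$ is sent to a destination at a large distance $R$. By convexity, the potential is very negative on a needle that starts near $x$ and has length of order $1$ and width of order $1/R$. If all points of this needle also traveled a distance of order $R$, it would contribute about $R^{p-(d-1)}$ to the integral of $m_\pi^p$. This suggests the threshold $p=d-1$.

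The difficulty is that the needle may be served by much closer destinations, whose own needles may in turn be served by still closer ones. The proofs in Section 6 locate a scale at which this process stops.

**Theorem 4 (Interior regularity).** *Let $h$ be convex and superlinear, $f$ be $c$-concave, and $\Gamma\subset\partial_cf$ be closed with $m_\Gamma\in L^p_{\rm loc}(\Omega)$ for an open set $\Omega$. Assume that either*

1) *$p\ge d-1$, or*
2) *$h$ has $(p,q)$-growth with $1<p<q<\infty$ and $\frac1p-\frac1q\le\frac1{d-1}$.*

*Then $\partial_cf\cap(K\times\mathbb R^d)$ is compact for every compact $K\subset\Omega$. Moreover, $\Omega\subset\mathrm{pr}(\Gamma)$ and $f$ is locally Lipschitz on $\Omega$.*

**Theorem 5 (Points without destination).** *Let $h$ be convex and superlinear, $f$ be $c$-concave, and $\Gamma\subset\partial_cf$ be closed with $m_\Gamma\in L^p_{\rm loc}(\Omega)$ for an open set $\Omega$ and $1\le p<d-1$. Then*
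$$\dim\big(\Omega\setminus\mathrm{pr}(\Gamma)\big)\le d-p.$$

Theorem 1 follows from Lemma 1, Theorem 2, and these two results with $\Gamma=\operatorname{supp}\pi$. Theorem 5 has no analogue for the larger set $\Sigma_\pi$. As soon as the inequality in condition 2 of Theorem 4 fails, induced regularity can be lost everywhere.

**Example 3 (Nowhere regular plans).** Let $h$ be the cost from Lemma 4 with $1/p-1/q>1/(d-1)$, that is, $p<\gamma(d-1)$. Such a $q$ exists whenever $1<p<d-1$. Let $\mu$ be uniform on $Q$ and let $(b_j)_{j\ge1}$ be dense in $Q$. Define

$$\psi_0=h-\max_Qh,\qquad\psi_j(x)=h(2^je_1+x-b_j)-h(2^je_1)-2^{j(p-1)},\qquad f=\inf_{j\ge0}\psi_j.$$

By (2), the set $U_j=\{x\in Q\mid\psi_j(x)\le0\}$ lies in a tube of radius $C2^{-j\gamma}$ for $j\ge1$. Hence $\sum_j2^{jp}|U_j|<\infty$, and almost every $x\in Q$ lies in only finitely many $U_j$. Since $\psi_0\le0$ on $Q$, the infimum is attained at such points.

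Send $x$ to $b_j-2^je_1$ for the first minimizing index $j$, or to $0$ if $j=0$. The resulting plan $\pi$ has cost at most $\max_Qh+C\sum_j2^{jp}|U_j|$. It is therefore optimal, with Kantorovich potential $f$.

Since $\psi_j(b_j)\to-\infty$, each set $\{f<-M\}$ is open and dense in $Q$. If $\pi$ induced regularity with some $U$ and $K$, we would have $f\ge-\sup_Kf^c$ on the dense subset $\mathrm{pr}(\operatorname{supp}\pi)\cap U$ of $U$, which is impossible. Thus $\Sigma_\pi=Q$. The potentials are nevertheless unique by Theorem 2, so each of them is essentially unbounded on every non-empty open subset of $Q$.

**Remark 1 (Borderline cases).** We do not know whether the set in Theorem 5 always has vanishing $(d-p)$-dimensional Hausdorff measure. The value $\alpha=p-1$ in Example 2 and mass on $\partial\Omega$ are not treated here.

## 6 Proofs of the main results

We first prove Lemma 2. We then establish two lemmas on which Theorems 4 and 5 both rely. Throughout this section, $m=m_\Gamma$.

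*Proof of Lemma 2.* Fix a smooth function $\eta\ge0$ with compact support $K\subset\Omega$ that equals $1$ on a given open set $U\Subset\Omega$. Let $h^*$ be the Legendre transform of $h$, and set $H=h^*+h(0)\ge0$. Then

$$\rho\|\xi\|\le H(\xi)+\max_{B_\rho}h\qquad\text{for all }\xi\in\mathbb R^d\text{ and }\rho>0.\tag{4}$$

**Step 1.** Consider a finite minimum $g=\min_i\psi_i$ with $\psi_i=c(\cdot,y_i)+\alpha_i$. Write $z_i=x-y_i$, and let $Z(x)$ be the average of the $z_i$ over the indices that attain the minimum at $x$. The weights $w_i=e^{-\beta\psi_i}/\sum_je^{-\beta\psi_j}$ are of class $C^1$, and convexity of $h$ gives

$$\operatorname{div}\sum_iw_iz_i=d-\frac\beta2\sum_{i,j}w_iw_j\big\langle z_i-z_j,\nabla h(z_i)-\nabla h(z_j)\big\rangle\le d.$$

As $\beta\to\infty$, the field on the left converges to $Z$ pointwise and locally boundedly. Hence $-\int\langle Z,\nabla\zeta\rangle\le d\int\zeta$ for all compactly supported Lipschitz functions $\zeta\ge0$.

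Where $g$ is differentiable, $\nabla g=\nabla h(z_i)$ for every minimizing index. Then $\langle z_i,\nabla g\rangle=h(z_i)+h^*(\nabla g)$, and so $\langle Z,\nabla g\rangle\ge h^*(\nabla g)$. For $b\ge a+1$, the test function $\zeta=\eta\min\{1,(b-g)_+/(b-a)\}$ now yields

$$\frac1{b-a}\int_{\{a<g<b\}}\eta\,H(\nabla g)\le C\int_{K\cap\{g<b\}}(1+\|Z\|),\tag{5}$$

where $C$ depends only on $d$, $h(0)$, and $\eta$.

**Step 2.** Let $k$ be so large that $\phi_y$ is finite for some $y\in B_k$. The finite functions $\phi_y$ with $y\in B_k$ are equi-Lipschitz on $K$, and they are uniformly bounded below. Hence there is a finite set $Y_k\subset B_k$ with

$$g_k:=\min_{y\in Y_k}\Big(\phi_y+\frac{\|y\|}k\Big)\le\inf_{y\in B_k}\Big(\phi_y+\frac{\|y\|}k\Big)+\frac1k\qquad\text{on }K.$$

Let $x\in K$ and let $y$ attain the minimum in $g_k(x)$. If $m(x)\le k$, then
$$f(x)+\frac{\|y\|}k\le g_k(x)\le f(x)+\frac{m(x)+1}k.$$
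Thus $\|y\|\le m(x)+1$, and this bound is trivial if $m(x)>k$. We also see that $g_k\ge f$ and $g_k\to f$ almost everywhere on $K$. Inequality (5) becomes

$$\frac1{b-a}\int_{U\cap\{a<g_k<b\}}H(\nabla g_k)\le C\int_{K\cap\{f<b\}}(1+m),\tag{6}$$

with $C$ independent of $k$, $a$, and $b$.

By (4) and (6), the truncations of $g_k$ to $[a,b]$ have uniformly integrable gradients on $U$. By the Dunford–Pettis theorem, the truncation of $f$ belongs to $W^{1,1}(U)$, and its gradient is their weak limit in $L^1(U)$. The first claim follows with $a=-M$ and large $b>\sup_Kf$. With $a=-2M$, $b=-M$, and $\rho=1$ in (4), we obtain for $M\ge1$

$$\int_U\|\nabla\chi_M(f)\|\le C\int_{K\cap\{f<-M\}}(1+m).$$

This tends to zero, because $f$ is finite almost everywhere on $K$. ∎

**Setting for Theorems 4 and 5.** By translating the variable $y$ and subtracting a constant from $h$, we may assume $h(0)=0=\min h$. Both theorems are local. After a common translation and dilation of $x$ and $y$, it therefore suffices to assume $B_6\subset\Omega$ and to prove the assertions over $B_1$. These changes preserve all hypotheses.

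Let $A=\max\{0,\sup_{B_2}f\}$. For $(x,y)\in\partial_cf$ with $x\in B_2$ and $z=x-y$, convexity gives

$$\phi_y(x-\varepsilon z)=f(x)+h\big((1-\varepsilon)z\big)-h(z)\le A-\varepsilon h(z),\qquad0\le\varepsilon\le1.\tag{7}$$

For $\tau>0$, put $h_\tau(v)=\tau h(v/\tau)$. Again by convexity,

$$h_{\tau+\tau'}(v+w)\le h_\tau(v)+h_{\tau'}(w).\tag{8}$$

In particular, $h_\tau$ is non-increasing in $\tau$. For integers $k\ge0$, define

$$\Phi_k(a,y)=h_{1+2^{-k}}(a-y)-f^c(y),\qquad F_k(a)=\inf_{\|y\|\le2^k}\Phi_k(a,y),\qquad\ell_k=h_{2^{-k-1}}.$$

The function $F_k$ arises by keeping only the destinations in $B_{2^k}$ and running the Hopf–Lax evolution for time $2^{-k}$. From (8) and $h\ge0$, we get

$$\Phi_k(a,y)\le\phi_y(a),\qquad\Phi_k(a+v,y)\le\Phi_{k+1}(a,y)+\ell_k(v),\qquad F_k\ge-A_k,\tag{9}$$

where $A_k=\max\{0,\sup_{B_{2^k}}f^c\}<\infty$. Finally, let

$$E_k=\{x\in B_6\mid m(x)>2^k\},\qquad G_k=\{a\in B_4\mid\Phi_k(a,y)<F_k(a)\text{ for some }y\in B_{2^{k+1}}\}.$$

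Since $m\in L^p(B_6)$, we have

$$\sum_k2^{kp}|E_k|<\infty.\tag{10}$$

**Lemma 5 (Volume).** *For each $k\ge0$, it holds that $|G_k|\le2^d|E_k|$.*

*Proof.* The function $F_k$ is continuous or identically $+\infty$, so the sets $\{\Phi_k(\cdot,y)<F_k\}$ are open. Any compact set $G\subset G_k$ is thus covered by finitely many of them, belonging to points $y_1,\dots,y_n\in B_{2^{k+1}}$ at which $f^c$ is finite. Let $V_i$ be the set of $a\in G$ for which $i$ is the first index minimizing $\Phi_k(a,y_i)$.

Write $\tau=2^{-k}$ and $R_i(a)=(a+\tau y_i)/(1+\tau)$. For $a\in V_i$, put $x=R_i(a)\in B_6$ and $z=x-y_i$. Since $a-x=\tau z$, inequality (8) gives $\Phi_k(a,y)\le\phi_y(x)+\tau h(z)$ for all $y$, with equality at $y=y_i$. Therefore,

$$\phi_y(x)-\phi_{y_i}(x)\ge\Phi_k(a,y)-\Phi_k(a,y_i)\qquad\text{for all }y.$$

Taking $y=y_j$ shows that $i$ is also the first index minimizing $\phi_{y_i}(x)$. The sets $R_i(V_i)$ are thus disjoint. For $\|y\|\le2^k$, the right side is positive, so $\phi_y(x)>f(x)$ and $(x,y)\notin\Gamma$. Hence $x\in E_k$. We conclude that
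$$|G|=(1+\tau)^d\sum_i|R_i(V_i)|\le2^d|E_k|,$$
and the claim follows by exhausting $G_k$ with compact sets. ∎

**Lemma 6 (Stopping scale).** *Let $0\le k_0<n$, $b\in B_3$, and $\|y\|\le2^n$. Let $W_{k_0},\dots,W_{n-1}$ be compact sets containing $0$ whose Minkowski sum lies in $B_1$, and put $\beta_k=\max_{W_k}\ell_k$. If*

$$\phi_y(b)+\sum_{k=k_0}^{n-1}\beta_k<-A_{k_0},$$

*then there are $k\in\{k_0,\dots,n-1\}$ and $a\in b+W_{k+1}+\dots+W_{n-1}$ with $a+W_k\subset G_k$.*

*Proof.* Otherwise, we can start from $a_n=b$ and successively choose $a_k\in(a_{k+1}+W_k)\setminus G_k$ for $k=n-1,\dots,k_0$. All these points lie in $B_4$. The definition of $G_k$ and (9) give

$$F_k(a_k)\le\inf_{\|y'\|\le2^{k+1}}\Phi_k(a_k,y')\le F_{k+1}(a_{k+1})+\beta_k.$$

Consequently, $-A_{k_0}\le F_{k_0}(a_{k_0})\le F_n(b)+\sum_k\beta_k\le\phi_y(b)+\sum_k\beta_k$, contrary to the assumption. ∎

*Proof of Theorem 4.* Suppose that there are $(x_j,y_j)\in\partial_cf$ with $x_j\in B_1$ and $\|y_j\|\to\infty$. Let $z_j=x_j-y_j$ and $s_j=h(z_j)/\|z_j\|$, so that $s_j\to\infty$. Define $n_j$ by $2^{n_j-1}<\|y_j\|\le2^{n_j}$. For large $j$, inequality (7) shows that $\phi_{y_j}\le A-s_j$ on the unit segment

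$$I_j=\{x_j-r\,z_j/\|z_j\|\mid1\le r\le2\}\subset B_3.$$

**Step 1.** We choose balls $W_k=B_{r_k}$ with $r_k=\theta2^{-\gamma k}$ such that

$$\gamma(d-1)\le p\qquad\text{and}\qquad\sum_{k<n_j}\beta_k\le C+\frac{s_j}2\quad\text{for all large }j.\tag{11}$$

Under condition 1, take $\gamma=\theta=1$. Then $\beta_k=2^{-k-1}\max_{B_2}h$ is summable.

Under condition 2, take $\gamma=1-p/q$, which satisfies the first inequality. The upper growth bound gives $\beta_k\le C(2^{-k}+\theta^q2^{k(p-1)})$, so
$$\sum_{k<n_j}\beta_k\le C\big(1+\theta^q2^{n_j(p-1)}\big).$$
The lower growth bound gives $s_j\ge C^{-1}2^{n_j(p-1)}$ for large $j$. Thus (11) holds for a sufficiently small fixed $\theta>0$.

**Step 2.** Let $J_k=\{a\mid a+W_k\subset G_k\}$, and fix any $k_0$ with $\sum_{k\ge k_0}r_k\le1$. By (11), Lemma 6 applies to every $b\in I_j$ once $j$ is large. Since the radii decay geometrically, each such $b$ lies within distance $Cr_k$ of $J_k$ for some $k\ge k_0$.

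By Lemma 5, a maximal disjoint family of balls $a+W_k$ with $a\in J_k$ has at most $C|E_k|r_k^{-d}$ members. The concentric balls of radius $(C+2)r_k$, taken over all $k\ge k_0$, cover $I_j$. Summing their diameters, we find

$$1\le C\sum_{k\ge k_0}|E_k|\,r_k^{1-d}\le C\sum_{k\ge k_0}2^{kp}|E_k|,$$

with constants independent of $k_0$. This contradicts (10) as $k_0\to\infty$.

Hence $\partial_cf\cap(B_1\times\mathbb R^d)\subset B_1\times B_R$ for some $R$. The set $\mathrm{pr}(\Gamma)\cap B_1$ is then compact. It has full measure in $B_1$, so it equals $B_1$. In particular, $f=\inf_{y\in B_R}\phi_y$ on $B_1$, which is a Lipschitz function. ∎

*Proof of Theorem 5.* Here the steps are adapted to the shape of $h$. The sets $D_k=\{\ell_k\le1\}$ are compact, convex, and decreasing in $k$. They contain $B_{\rho2^{-k}}$, where $\rho>0$ is chosen with $h\le1$ on $B_{2\rho}$. Their diameters tend to zero by superlinearity.

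Put $W_k=k^{-2}D_k$ for $k\ge2$. By convexity, $\beta_k\le k^{-2}$ and $W_k+\dots+W_n\subset D_k$ for $n\ge k$. Define

$$J_k=\{a\mid a+W_k\subset G_k\cup E_k\},\qquad N_k=J_k+k(D_k-D_k),\qquad N=\limsup_{k\to\infty}N_k.$$

**Step 1.** We show that $\dim N\le d-p$. By Lemma 5, a maximal disjoint family of translates $a_i+W_k$ with $a_i\in J_k$ has at most $Ck^{2d}|E_k|/|D_k|$ members. By maximality,

$$N_k+B_{\rho2^{-k}}\subset\bigcup_i\big(a_i+(k+2)(D_k-D_k)\big).$$

Every convex body $D\subset\mathbb R^d$ satisfies $|D-D|\le\binom{2d}d|D|$ (Rogers and Shephard 1957). The set on the left therefore has measure at most $Ck^{3d}|E_k|\le Ck^{3d}2^{-kp}$. It follows that $N_k$ is covered by $Ck^{3d}2^{k(d-p)}$ balls of radius $2\rho2^{-k}$. For $s>d-p$, the series $\sum_kk^{3d}2^{k(d-p-s)}$ converges, so $N$ has vanishing $s$-dimensional Hausdorff measure.

**Step 2.** We show that $B_1\setminus N\subset\mathrm{pr}(\Gamma)$. Given $x\in B_1\setminus N$, fix $k_0\ge2$ such that $D_{k_0}\subset B_1$ and $x\notin N_k$ for all $k\ge k_0$. For $j\ge k_0$, we have $x\notin J_j$, so there is $x_j\in(x+W_j)\setminus E_j$. As $x_j\in B_2$, this means that $(x_j,y_j)\in\Gamma$ for some $\|y_j\|\le2^j$. Since $x_j\to x$ and $\Gamma$ is closed, it suffices to rule out $\|y_j\|\to\infty$.

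Suppose that $\|y_j\|\to\infty$. Put

$$M=A+A_{k_0}+2,\qquad z_j=x_j-y_j,\qquad v_j=\frac{Mz_j}{h(z_j)},$$

and define $n_j\le j$ by $2^{n_j-1}<\|y_j\|\le2^{n_j}$. By superlinearity, $v_j\to0$, and $h(z_j)\ge\max\{M,2^{n_j+1}\}$ for large $j$. Convexity then gives $\ell_{n_j}(z_j/h(z_j))\le1$, that is, $v_j\in MD_{n_j}$. For large $j$, it follows that

$$v_j\in kD_k\qquad\text{for all }k_0\le k\le n_j.\tag{12}$$

Indeed, this is immediate for $k\ge M$, and it holds for the finitely many remaining $k$ because $v_j\to0$.

Fix a large $j$ with $n_j>k_0$ and $\|v_j\|\le1$, and set $b=x_j-v_j\in B_3$. By (7), we have $\phi_{y_j}(b)\le A-M=-A_{k_0}-2$. Since $\sum_{k\ge k_0}\beta_k\le1$, Lemma 6 provides $k\in\{k_0,\dots,n_j-1\}$ and $a\in J_k\cap(b+D_k)$. Using (12) and $W_j\subset D_k$, we obtain

$$x-a=(x-x_j)+v_j+(b-a)\in-D_k+kD_k-D_k\subset k(D_k-D_k).$$

Thus $x\in N_k$, which contradicts the choice of $k_0$. ∎

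## Appendix A. Auxiliary results and omitted proofs

*Proof of Lemma 4.* Fix a smooth convex function $\Theta\colon\mathbb R\to\mathbb R_+$ that vanishes on $(-\infty,1/2]$ and has slope $1$ on $[1,\infty)$. Define

$$h(z)=(1+\|z\|^2)^{p/2}+\sum_{i\ge0}2^{ip}\,\Theta\big(u_i(z)\big),\qquad u_i(z)=2^{-i}z_1+2^{-ip/q}\sqrt{\|z'\|^2+4^{-i}}.$$

With $R=|z_1|+(1+\|z'\|)^{q/p}$, we have $u_i(z)\le2^{-i}R+(2^{-i}R)^{p/q}$. Only indices with $2^i\le CR$ contribute, so the sum is locally finite. Its terms are smooth and convex, and the leading term of $h$ has positive definite Hessian.

Using $\Theta(u)\le u_+$ and $0\le\Theta'\le1$, and summing geometric series, we find
$$\|z\|^p\le h(z)\le CR^p\le C(1+\|z\|^q),\qquad|\partial_1h(z)|\le CR^{p-1}.$$
On $2^je_1+2Q$, we have $R\le C2^j$. This proves the first bound in (2).

For the second bound, first move from $2^je_1$ to $2^je_1+(0,v')$. No term of $h$ decreases. The argument $u_j$ starts above $1$ and grows by at least $2^{-jp/q}(\|v'\|-2^{-j})$. Hence $h$ grows by at least $2^{j(p-1)}(2^{j\gamma}\|v'\|-1)$. The remaining move by $v_1e_1$ changes $h$ by at most $C2^{j(p-1)}$. ∎

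**Lemma 7.** *If $h$ is convex and superlinear and violates (C), then (1) holds for some line $V$ and suitable points $z_n$.*

*Proof.* The set $K_z=\{v\in B_1\mid h(z+v)\le h(z)\}$ is compact and convex, and it contains $0$. If its minimal width is at least $w>0$, John's ellipsoid theorem shows that it contains a ball of radius $w/(2d)$. The convex hull of this ball and $0$ contains a cone with apex $0$ whose height and angle depend only on $w$ and $d$.

Since (C) fails, there are thus points $\zeta_k\to\infty$ along which the minimal width tends to zero. After passing to a subsequence, the corresponding directions converge to a unit vector $e$, and

$$\varepsilon_k=\max\{|\langle v,e\rangle|\mid v\in K_{\zeta_k}\}\to0.$$

Put $w_k=-3\zeta_k/(h(\zeta_k)-h(0))$. Superlinearity gives $w_k\to0$, and convexity gives $h(\zeta_k+w_k)\le h(\zeta_k)-3$ for large $k$.

Now let $v\in2Q$ satisfy $h(\zeta_k+v)<h(\zeta_k)+3$. Then $h(\zeta_k+(v+w_k)/2)\le h(\zeta_k)$. For large $k$, we also have $\|v+w_k\|\le2\sqrt d+1\le2d$, and so $(v+w_k)/(2d)\in K_{\zeta_k}$. Therefore,

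$$|\langle v,e\rangle|\le2d\,\varepsilon_k+\|w_k\|.$$

Take $V=\mathbb Re$, and let $z_n=\zeta_k$ with $k$ so large that the right side is below $2^{-n}$. ∎
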